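# Distance Metric Learning on Separable Classes: Nearly Tight Bounds in the Dimension and the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $n$ class-labeled examples allow one to predict whether two points of $\mathbb R^d$ share a class, when an unknown Mahalanobis metric separates the $m$ classes exactly. No margin or norm bound is assumed. For learners that output a metric and threshold it, the minimax error is of order $\min\{1,d^2/n\}$, even with two classes. For unrestricted learners, it is $\min\{1,\,d\min(\sqrt m,d)/n\}$ up to factors polylogarithmic in $d$. The lower bound comes from a random construction. The nearly matching upper bound comes from a new geometric restriction on the partitions that a metric can induce, and it is information-theoretic.

## 1 Introduction

Supervised distance metric learning seeks a metric under which points of one class are close and points of different classes are far apart. Jin, Wang and Zhou [15] bounded the generalization error of a regularized learner trained on all pairs from $n$ labeled examples. They observed that these pairs are dependent, and used stability to overcome this. Cao, Guo and Ying [7] refined the bounds for several regularizers. Verma and Branson [22] proved upper and lower bounds for Lipschitz losses. There are also results for independent noisy pairs [1] and nearly optimal rates for triplets [2, 14]. These bounds do not exploit the fact that pair labels derived from classes form an equivalence relation. To our knowledge, the optimal dependence on the number of classes was not known.

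In this paper, we determine how much this structure can help on separable data. Two standard arguments bound the sample complexity. Counting the parameters of the metric gives $d^2$, and separating one class from each of the others by a hyperplane gives about $md$. We show that, up to logarithms, the answer for $m\le d^2$ is $d\sqrt m$. At $m=d$, for example, both standard arguments give $d^2$ while the truth is $d^{3/2}$. We also show that no learner that thresholds a metric, including those of [15], can obtain this improvement. Gaps between proper and improper learners are known for other multiclass problems [9]. Here a nearly quadratic gap appears with two classes.

## 2 Distance Metric Learning on Separable Classes

Examples are pairs $(x,y)\in\mathbb R^d\times\{0,\dots,m-1\}$, with $m\ge2$. For $A\succeq0$, write $|v|_A^2=v^\top Av$. We use the following definitions.

- A set of examples is *separable* if, for some $A\succeq0$, we have $|x-x'|_A^2<1$ whenever $y=y'$ and $|x-x'|_A^2>1$ whenever $y\ne y'$. A distribution is separable if it is concentrated on such a set. This is a strict separation property in the spirit of [5], with the metric unknown.
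- A *pair predictor* $h(x,x')$ answers "same" or "different". Its error $I(h)$ is the probability of a wrong answer on two independent examples.
- A *metric learner* outputs some $A\succeq0$ and answers "same" exactly when $|x-x'|_A^2<1$. Its error is the zero-one version of the loss $I(A)$ of [15].

Let $\mathcal R_n(d,m)$ be the infimum, over possibly randomized learners, of the supremum of $\mathbb E\,I(h)$ over separable distributions, given $n$ independent examples. Let $\mathcal R_n^{\rm met}(d,m)$ be the same quantity for metric learners. Throughout,
$$\ell=\ln(ed),\qquad \Delta=d\min(\sqrt m,d).$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $c,C$ for positive absolute constants.

## 3 Generalization Error

We first bound $\mathcal R_n$ in terms of two shattering numbers and then estimate these numbers. Metric learners are treated last.

### 3.1 Error Bounds for Given Shattering Numbers

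Points $x_1,\dots,x_N$ are *shattered* if every subset of them is class $0$ of some separable labeling. They are *strongly shattered* if there are fixed nonzero labels $\kappa_i$ such that the labeling
$$y_i=0\ \text{ if }\sigma_i=1,\qquad y_i=\kappa_i\ \text{ if }\sigma_i=-1 \tag{1}$$
is separable for every $\sigma\in\{\pm1\}^N$. Let $V$ and $U$ be the largest sizes of a shattered and a strongly shattered set, respectively. Then
$$2\le U\le V\le d(d+1)/2+2. \tag{2}$$
Indeed, any two distinct points are strongly shattered. For the last inequality, keep $x_1$ in class $0$. Membership of $x$ is then decided by a halfspace in the symmetric matrix $(x-x_1)(x-x_1)^\top$.

**Proposition 1.** *For all $d,m,n$,*
$$\frac18\min\Big\{1,\frac{U-1}{n}\Big\}\le\mathcal R_n(d,m)\le\frac{12V}{n}.$$

*Proof.* The upper bound is proved in Section 4. The lower bound follows the method of [11]. Let $x_0,\dots,x_N$ be strongly shattered, with $N=U-1$. Put $x_0$ in class $0$ and label the other points by (1) with uniformly random $\sigma$. Give each of them mass $\theta=1/(2\max\{N,n\})$, and give $x_0$ the remaining mass, which is at least $1/2$.

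Each $x_i$ with $i\ge1$ is absent from the sample with probability at least $1/2$. In that case $\sigma_i$ is independent of the sample, so the answers on $(x_0,x_i)$ and $(x_i,x_0)$ are each wrong with probability $1/2$. The expected error is therefore at least $N\theta/4$. □

The two numbers are close, by the counting method of [3].

**Lemma 1.** *We have $V\le 2U\log_2^2(3Vm)$.*

*Proof.* Fix a shattered set of size $V$. A *pattern* is a subset $J$ together with nonzero labels $(\kappa_i)_{i\in J}$. A family $\mathcal F$ of labelings *realizes* it if its restrictions to $J$ include all of $\prod_{i\in J}\{0,\kappa_i\}$. Let $t(\mathcal F)$ count the realized patterns.

Suppose the members of $\mathcal F$ have distinct zero sets and $|\mathcal F|\ge(3Vm)^j$. We claim that $t(\mathcal F)\ge2^j$. For $j=0$, use the empty pattern. For $j\ge1$, form at least $|\mathcal F|/3$ disjoint pairs of members. Each pair has a coordinate $i$ where one member is $0$ and the other is some $k\neq0$. The most frequent $(i,k)$ gives subfamilies $\mathcal F_0,\mathcal F_k$, each of size at least $(3Vm)^{j-1}$, that take these values at $i$.

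Patterns realized by either subfamily avoid $i$. If both realize a pattern, then $\mathcal F$ also realizes its extension by $(i,k)$. Thus $t(\mathcal F)\ge t(\mathcal F_0)+t(\mathcal F_k)$, which proves the claim.

Apply it to $2^V$ separable labelings with distinct zero sets. Every realized pattern has size at most $U$, and there are at most $(Vm)^U$ such patterns. Hence $\lfloor V/\log_2(3Vm)\rfloor\le U\log_2(Vm)$. □

### 3.2 Generalization Error for Arbitrary Pair Predictors

Our construction perturbs the Euclidean metric by one rank-one term per class. Related perturbations, with one term per point, are used in ellipsoid fitting [16].

**Lemma 2.** *We have $U\ge c\Delta/\ell$.*

*Proof.* By (2), we may assume that $d$ is large. For a small constant $c_0$, set
$$q=\min\Big\{m-1,\Big\lfloor\frac{c_0^2d^2}{4\ell}\Big\rfloor\Big\},\qquad s=\Big\lfloor\frac{c_0d}{\sqrt{q\ell}+\ell}\Big\rfloor\ge1,\qquad N=qs.$$
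Considering the two possible values of $q$ gives $c\Delta/\ell\le N\le d^2$. Draw $x_1,\dots,x_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Let $\kappa_i$ take each value in $\{1,\dots,q\}$ exactly $s$ times.

Fix $\sigma$. For $k\ge1$, let $O_k$ be class $k$ under (1), and put
$$w_k=\sum_{i\in O_k}x_i,\qquad E=\sum_{k=1}^q\Big(w_kw_k^\top-\frac{|O_k|}{d}I\Big).$$
Let $T_{ij}=1$ if $i,j$ lie in the same $O_k$, allowing $i=j$, and let $T_{ij}=0$ otherwise. Put $\zeta=4\sqrt{\ell/d}$. We claim that, with probability at least $3/4$,

- (a) $|x_i^\top x_j|\le\zeta$ for all $i\neq j$;
- (b) $|x_i^\top Ex_j-T_{ij}|\le1/20$ for all $i,j$;
- (c) $E\succeq-Cc_0\sqrt{d/\ell}\,I$, with $C$ independent of $c_0$.

Hoeffding's inequality gives (a). For the rest we use Bernstein's inequality [23]: a sum of $q$ independent centered variables of subexponential norm at most $\nu$ has absolute value at most $C\nu(\sqrt{qu}+u)$ with probability at least $1-2e^{-u}$.

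For (b), condition on $x_i,x_j$, and let $w_k'$ be $w_k$ with the terms $i,j$ omitted. The variables $x_i^\top w_k'$ and $x_j^\top w_k'$ are subgaussian with variance proxy $s/d$. Their product has mean $|O_k\setminus\{i,j\}|\,x_i^\top x_j/d$ and subexponential norm $O(s/d)$. The products are independent over $k$. Thus, with probability at least $1-d^{-5}$, the sum of the centered products is $O(c_0)$ and every factor is $O(\sqrt{s\ell/d})=O(\sqrt{c_0})$.

Restoring the omitted terms affects at most two values of $k$. For these,
$$x_i^\top w_k=x_i^\top w_k'+\mathbf 1[i\in O_k]+O(\zeta),$$
and likewise for $j$. Therefore $x_i^\top Ex_j=T_{ij}+O(\sqrt{c_0}+\zeta)$. A union bound gives (b).

For (c), if $q\le d$, use $E\succeq-(qs/d)I$ and $qs/d\le c_0\sqrt{d/\ell}$. If $q>d$, apply Bernstein's inequality to $u^\top Eu$ on a $1/4$-net of the unit sphere of size at most $9^d$. With probability at least $1-e^{-d}$, this gives $\|E\|=O(s\sqrt{q/d})=O(c_0\sqrt{d/\ell})$.

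Now let $\gamma=5\zeta\le1$ and $A=\frac12(1-\gamma/2)I+\gamma E$. By (c), $A\succeq0$ when $c_0$ is small. By (a) and (b), for $i\ne j$,
$$\Big|\,|x_i-x_j|_A^2-\big(1-\gamma/2+\gamma(T_{ii}+T_{jj}-2T_{ij})\big)\Big|\le2\gamma/5.$$
The number $T_{ii}+T_{jj}-2T_{ij}$ is $0$ when $y_i=y_j$ and at least $1$ otherwise. So $A$ separates the labeling.

By averaging, some choice of the points makes at least $3/4$ of all sign vectors separable. By the Sauer–Shelah lemma, these vectors take all possible values on some set of at least $N/2$ coordinates. The corresponding points are strongly shattered. □

The next lemma, our main technical result, shows that no configuration does much better.

**Lemma 3.** *If $m\le d^2$, then $U\le Cd\sqrt m\,\ell^8$.*

The proof is in Appendix A. Informally, the constraints involving class $0$ force an average margin, although none is assumed. Given this margin, the roughly $U^2/m$ pairs with $\kappa_i=\kappa_j$ act like independent constraints on $d^2$ parameters.

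**Theorem 1.** *For all $d,n\ge1$ and $m\ge2$, we have $c\Delta/\ell\le V\le C\Delta\ell^{10}$. The minimax error over separable distributions satisfies*
$$c\min\Big\{1,\frac{d\min(\sqrt m,d)}{n\,\ell}\Big\}\le\mathcal R_n(d,m)\le C\,\frac{d\min(\sqrt m,d)\,\ell^{10}}{n}.$$

*Proof.* The lower bounds follow from Lemma 2, (2) and Proposition 1. If $m>d^2$, then (2) gives $V\le C\Delta$. Otherwise $\log_2(3Vm)=O(\ell)$ by (2), and Lemmas 1 and 3 bound $V$. Proposition 1 completes the proof. □

**Remark.** Any two classes of a finite separable set have disjoint convex hulls. To see this, draw $x,\tilde x$ from any distribution on one class and $x',\tilde x'$ from any distribution on the other, all independently. Then
$$|\mathbb Ex-\mathbb Ex'|_A^2=\mathbb E|x-x'|_A^2-\tfrac12\mathbb E|x-\tilde x|_A^2-\tfrac12\mathbb E|x'-\tilde x'|_A^2>0.$$
Class $0$ is thus cut out by $m-1$ halfspaces, which gives the baseline $V=O(md\log m)$. Theorem 1 shows that these halfspaces are far from being free of one another.

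### 3.3 Generalization Error for Metric Learners

**Theorem 2.** *For $d\ge3$, $m\ge2$ and $n\ge1$, the minimax error of metric learners over separable distributions satisfies*
$$c\min\{1,d^2/n\}\le\mathcal R_n^{\rm met}(d,m)\le C\min\{1,d^2/n\}.$$

*Proof.* Let $e_0,\dots,e_{d-1}$ be the standard basis. For each pair $i=\{a,b\}\subseteq\{1,\dots,d-1\}$, put $x_i=e_0+e_a+e_b$. Given signs $\sigma_i$, let class $0$ consist of the origin and the points $x_i$ with $\sigma_i=1$. Let class $1$ consist of the points $-x_i$ with $\sigma_i=-1$.

Let $B$ be the symmetric matrix with zero diagonal and $B_{ab}=\sigma_{\{a,b\}}$. Take the block diagonal matrix $A=\frac45\oplus\frac1{10}(I-B/d)$. Its second block has eigenvalues in $[0,1/5]$, and
$$|x_i|_A^2=1-\frac{\sigma_i}{5d},\qquad |x_i-x_j|_A^2\le\frac45,\qquad |x_i+x_j|_A^2\ge\frac{16}5.$$
The two classes are therefore separable. Every metric gives the same answer on $(0,x_i)$ as on $(0,-x_i)$, so the learner must guess $\sigma_i$ whenever the point $\sigma_ix_i$ is unseen. The calculation of Proposition 1, with $N=\binom{d-1}2$, gives the lower bound.

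The upper bound is the support-constraint argument of [6]. Form $k=\lfloor n/2\rfloor$ disjoint pairs, with sign $\epsilon_j=1$ for equal labels and $\epsilon_j=-1$ otherwise. Minimize $|A|_F^2+t^2$ over $A\succeq0$ and $t\ge1$, subject to $\epsilon_j(t-|x_j-x_j'|_A^2)\ge1$ for all $j$. Output $A/t$. Separability makes the program feasible, and its solution is unique.

Consider the same program with $k+1$ pairs. For each $j$, take the convex set of admissible $(A,t)$ that satisfy constraint $j$ and have objective strictly below the optimum. These sets have empty intersection. By Helly's theorem, so does a subfamily of size at most $d(d+1)/2+2$. Omitting any other pair leaves the solution unchanged. By exchangeability, the expected error is at most $(d(d+1)/2+2)/(k+1)$. □

**Remark.** The lower bound applies to the learners of [15] for every loss, regularization weight and trace constraint. It is consistent with their dimension-free bound, which controls the estimation error within a constrained family of metrics.

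## 4 Algorithm

We now prove the upper bound of Proposition 1. We use the one-inclusion predictor of [12], as extended in [4] to partial concepts, that is, binary functions defined on part of the domain.

**Theorem 3** ([4, 12]). *A class of partial concepts of VC dimension $V$ has a learner with expected error at most $V/(n'+1)$ from $n'$ examples, under every distribution whose finite samples are almost surely consistent with the class.*

For a fixed label $k$, each separable set defines a partial concept $x\mapsto\mathbf 1[y=k]$. By symmetry of the labels, this class has VC dimension $V$. We may assume $n\ge12V$, since the bound is otherwise trivial.

**Algorithm 1** Pair prediction from class labels

1. Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$. Set $\varepsilon=V/(n'+1)$ and $q=\lfloor1/\varepsilon\rfloor\le n'$.
2. Let $\mathcal K$ be the set of labels of the first $q$ examples in the third subsample.
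3. For each $k\in\mathcal K$, use Theorem 3 to learn class $k$ twice: $f_k$ from the first subsample and $f_k'$ from the second.
4. Answer "same" on $(x,x')$ exactly when $f_k(x)=f_k'(x')=1$ for some $k\in\mathcal K$.

*Proof of the upper bound in Proposition 1.* Let $p_k$ be the probability of class $k$. The test labels agree and lie outside $\mathcal K$ with probability
$$\sum_kp_k^2(1-p_k)^q\le\frac1{q+1}\le\varepsilon.$$
Every other error requires $f_k(x)f_k'(x')\ne\mathbf 1[y=k]\mathbf 1[y'=k]$ for some $k\in\mathcal K$. Then either both predictors err, or one errs while the other point belongs to class $k$. By independence, this has probability at most $\varepsilon^2+2p_k\varepsilon$, given $\mathcal K$. The total error is at most $\varepsilon+q\varepsilon^2+2\varepsilon\le4\varepsilon\le12V/n$. □

## 5 Conclusion

For exactly separable classes, pair prediction has sample complexity proportional to $d\min(\sqrt m,d)$ up to logarithms, while metric learning has sample complexity proportional to $d^2$. We have not optimized the logarithmic factors. It remains open whether a polynomial-time learner attains the smaller rate for all $m$.

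## Appendix A: Proof of Lemma 3

Suppose the lemma is false. Then there is a sequence of pairs $(d,m)$ with $m\le d^2$ along which $U/(d\sqrt m\,\ell^8)\to\infty$. All asymptotic notation refers to this sequence, and we discard finitely many of its terms when needed. By (2), $d\to\infty$.

Put $s=\lfloor U/(4m)\rfloor$ and $K=C_1d\ell$ for a large constant $C_1$. For any $N\in[U/4,U]$,
$$\ln N\asymp\ell,\qquad \frac{\ell}{s}\to0,\qquad \frac{K\ell^7}{N}\to0,\qquad\frac{K\ell}{\sqrt{Ns}}\to0. \tag{3}$$
We write $\operatorname{avg}$ for the average over $i=1,\dots,N$. The first lemma puts a strongly shattered set in a regular position.

**Lemma 4.** *There are $N\in[U/4,U]$, vectors $z_1,\dots,z_N\in\mathbb R^{d'}$ with $d'\le d$, and a partition of the indices into blocks $I_k$ of sizes $s_k\in[s/2,s]$, such that*
$$\operatorname{avg}z_i=0,\qquad\operatorname{avg}z_iz_i^\top=I,\qquad1+|z_i|^2\le K.$$
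*Moreover, for every $\sigma\in\{\pm1\}^N$ there is $A\succeq0$ for which $D_{ij}=1-|z_i-z_j|_A^2$ satisfies*
$$\sigma_iD_{ij}\ge-1/N\quad\text{if }\sigma_j=1, \tag{4}$$
$$\sigma_i\sigma_jD_{ij}\ge-1/N\quad\text{if $i,j$ lie in the same block.} \tag{5}$$

Let $k(i)$ be the block of $i$. Let $\bar\sigma_k$, $\mu_k$ and $a_k$ be the means of $\sigma_i$, $z_i$ and $\sigma_iz_i$ over $I_k$. Define
$$M=\sum_k\frac1{Ns_k}\sum_{i,j\in I_k,\ i\ne j}\sigma_i\sigma_jz_iz_j^\top.$$
Let $\operatorname{clip}$ denote truncation to $[-1,1]$. For $v\in\mathbb R^J$, let $v_-$ be its coordinatewise negative part, and let $\operatorname{rms}(v)=|v|/\sqrt J$.

**Lemma 5.** *There is a sign vector $\sigma$ with the following properties.*

- *(i) The quantities $\max_k|\bar\sigma_k|$, $|\operatorname{avg}\sigma_iz_i|$, $\|\operatorname{avg}\sigma_iz_iz_i^\top\|$ and $\sqrt K\,|\operatorname{avg}(\sigma_i/s_{k(i)})|$ are all $o(1)$.*
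- *(ii) $\max_i|Mz_i|=o(1)$.*
- *(iii) $\sup_{h\in\mathbb R^{d'}}|\operatorname{avg}\sigma_iz_i\operatorname{clip}(h^\top\mu_{k(i)})|=O(\sqrt{K/N})$.*
- *(iv) Every affine map $F:\mathbb R^{d'}\to\mathbb R^J$ with $J\le N$ satisfies*
$$\operatorname{avg}|(\sigma_iF(z_i))_-|_\infty\ge\tfrac13\operatorname{avg}\operatorname{rms}(F(z_i)).$$

These lemmas are proved in Appendices B and C. Fix this $\sigma$ and its matrix $A$. Put
$$\rho_i=\tfrac12-|z_i|_A^2,\qquad w=\operatorname{avg}|Az_i|,\qquad\Gamma=w+\operatorname{avg}|\rho_i|,$$
so that $D_{ij}=\rho_i+\rho_j+2z_i^\top Az_j$. We have $\operatorname{tr}A=\operatorname{avg}|z_i|_A^2\le\sqrt Kw$ and $\frac12=\operatorname{avg}\rho_i+\operatorname{tr}A$. Consequently,
$$\Gamma\ge\frac1{2\sqrt K},\qquad\operatorname{tr}A\le2K\Gamma^2,\qquad\frac1N=o(\Gamma). \tag{6}$$
We obtain a contradiction by bounding $\operatorname{avg}\sigma_i\rho_i$ from both sides.

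**Step 1: class $0$ forces an average margin.** Let $S=\{j:\sigma_j=1\}$, and let $\mu_S,\rho_S$ be the means of $z_j,\rho_j$ over $S$. By (i), $|S|=(\frac12+o(1))N$ and $|\mu_S|=o(1)$. The covariance of the $z_j$ over $S$ is within $o(1)$ of $I$ in operator norm. Also $\rho_S=O(\Gamma)$. Define
$$u_i=\rho_i+\rho_S+2z_i^\top A\mu_S,\qquad F(z)=\big(\rho_j-\rho_S+2(z_j-\mu_S)^\top Az\big)_{j\in S}.$$
For $j\in S$ we have $D_{ij}=u_i+F(z_i)_j$. The coordinates of $F(z_i)$ sum to zero, so (4) gives
$$\sigma_iu_i+1/N\ge|(\sigma_iF(z_i))_-|_\infty\ge0.$$
Set $\gamma=\operatorname{avg}\sigma_iu_i=O(\Gamma)$. The last display and (iv) yield
$$\operatorname{avg}|u_i|\le\gamma+o(\Gamma),\qquad\operatorname{avg}\operatorname{rms}(F(z_i))\le3\gamma+o(\Gamma).$$
Since $F(0)=\operatorname{avg}F(z_i)$, the covariance estimate and the triangle inequality give
$$(2-o(1))w\le\operatorname{avg}\operatorname{rms}(F(z_i)-F(0))\le2\operatorname{avg}\operatorname{rms}(F(z_i)).$$
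Thus $w\le3\gamma+o(\Gamma)$.

Next, $\operatorname{avg}|z_i^\top A\mu_S|\le w|\mu_S|=o(\Gamma)$, so $\operatorname{avg}|\rho_i+\rho_S|\le\gamma+o(\Gamma)$. The mean of $\rho_i+\rho_S$ over $S$ is $2\rho_S$, and therefore $|\rho_S|\le\gamma+o(\Gamma)$. It follows that $\operatorname{avg}|\rho_i|\le2\gamma+o(\Gamma)$ and $\Gamma\le5\gamma+o(\Gamma)$. As $\operatorname{avg}\sigma_i=o(1)$, we conclude that
$$\operatorname{avg}\sigma_i\rho_i=\gamma+o(\Gamma)\ge\big(\tfrac15-o(1)\big)\Gamma. \tag{7}$$

**Step 2: margins within blocks are small.** Define
$$\pi_k=\frac{s_k}N,\qquad r_k=\frac1{s_k}\sum_{i\in I_k}|\rho_i|,\qquad\beta_k=\frac1{s_k^2}\sum_{i,j\in I_k,\ i\ne j}|D_{ij}|.$$
Note that $\sum_k\pi_kr_k\le\Gamma$. By (5), $|D_{ij}|\le\sigma_i\sigma_jD_{ij}+2/N$ within a block. Expanding $D_{ij}$ gives
$$\sum_k\pi_k\beta_k\le2\operatorname{tr}(AM)+2\sum_k\pi_k\Big(|\bar\sigma_k|+\frac1{s_k}\Big)r_k+\frac2N=o(\Gamma). \tag{8}$$
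Here we used (i), (ii) and $\operatorname{tr}(AM)=\operatorname{avg}(Az_i)^\top Mz_i\le w\max_i|Mz_i|$.

**Step 3: reduction to the block means.** Average each of $D_{ij}$, $\sigma_i\sigma_jD_{ij}$ and $\sigma_iD_{ij}$ over $I_k\times I_k$, using $D_{ii}=1$. This gives, respectively,
$$|\mu_k|_A^2\le\frac1s+\beta_k+r_k,\qquad |a_k|_A^2\le\frac1s+\beta_k+|\bar\sigma_k|r_k, \tag{9}$$
$$\frac1{s_k}\sum_{i\in I_k}\sigma_i\rho_i\le-2a_k^\top A\mu_k+\frac{\bar\sigma_k}{s_k}+\beta_k+|\bar\sigma_k|r_k.$$
By (i) and (6), $\sum_k\pi_k\bar\sigma_k/s_k=\operatorname{avg}(\sigma_i/s_{k(i)})=o(\Gamma)$. Summing the last inequality with weights $\pi_k$, we obtain
$$\operatorname{avg}\sigma_i\rho_i\le2\Big|\sum_k\pi_ka_k^\top A\mu_k\Big|+o(\Gamma). \tag{10}$$

**Step 4: the block means cannot supply the margin.** Let $g\sim\mathcal N(0,A)$, $t=2\ell/\sqrt s$ and $p_k=\Pr(|g^\top\mu_k|\ge t)$. Gaussian integration by parts gives
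$$t\,\mathbb E\big[(g^\top a_k)\operatorname{clip}(g^\top\mu_k/t)\big]=(1-p_k)\,a_k^\top A\mu_k.$$
Sum with weights $\pi_k$, and apply (iii), (6) and (3):
$$\Big|\sum_k\pi_k(1-p_k)a_k^\top A\mu_k\Big|\le t\sqrt{\operatorname{tr}A}\cdot O\big(\sqrt{K/N}\big)=O\Big(\frac{K\ell}{\sqrt{Ns}}\Big)\Gamma=o(\Gamma).$$

It remains to bound $\sum_k\pi_kp_k|a_k|_A|\mu_k|_A$. If $|\mu_k|_A^2\le\ell/s$, then $p_k\le2e^{-2\ell}\le d^{-2}$. By (9), (8) and (6), these blocks contribute at most $d^{-2}(1+O(\Gamma))=o(\Gamma)$.

For every other block, (9) implies $1/s\le(\beta_k+r_k)/(\ell-1)$. Summing (9) over these blocks and using (8) and (i), we get
$$\sum\pi_k|a_k|_A^2=o(\Gamma),\qquad\sum\pi_k|\mu_k|_A^2=O(\Gamma).$$
By Cauchy–Schwarz, they also contribute $o(\Gamma)$.

The right side of (10) is thus $o(\Gamma)$. Since $\Gamma>0$, this contradicts (7). □

## Appendix B: Proof of Lemma 4

*Proof.* Take a strongly shattered set of size $U$. We may assume that it affinely spans $\mathbb R^d$, since a smaller dimension only improves the estimates below. Choose $d+1$ of its points that span a simplex of maximum volume. Invertible affine maps preserve separability, so we may take these points to be $0,e_1,\dots,e_d$. By maximality and Cramer's rule, all the points lie in $[-1,1]^d$.

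Keep the vertices in class $0$. Every separating matrix then has $\|A\|\le\operatorname{tr}A\le d$. Divide the other points into blocks of size $s$ on which $\kappa_i$ is constant, discarding at most $ms\le U/4$ points. At least $U/2$ points remain in blocks.

We next remove outliers, in the manner of [10]. Write $\tilde x=(x,1)$, and set
$$\lambda=U^{-10},\qquad\theta=\frac{96(d+1)\ln U}{U},\qquad H=\lambda I+\sum\tilde x\tilde x^\top,$$
where the sum is over the points currently in blocks. Apply the following two rules until neither applies:

- Delete a point with $\tilde x^\top H^{-1}\tilde x>\theta$.
- Delete a block with fewer than $s/2$ points.

The eigenvalues of $H$ stay in $[U^{-10},U^2]$, and its determinant never increases. The first rule multiplies the determinant by $1-\tilde x^\top H^{-1}\tilde x<e^{-\theta}$, so it removes at most $U/8$ points. The second rule removes no more points than the first. Hence $N\ge U/4$ points survive.

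Let $\bar x$ and $\Sigma$ be their mean and covariance. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\lambda$. In the range of $P$, define $z_i=\Sigma^{-1/2}P(x_i-\bar x)$. These vectors have mean $0$ and covariance $I$.

For $f$ in the range of $P$, apply Cauchy–Schwarz with respect to $H$ to $(f,-f^\top\bar x)$ and $\tilde x_i$. This gives
$$\big(f^\top(x_i-\bar x)\big)^2\le\theta\big(\lambda(d+1)|f|^2+Nf^\top\Sigma f\big)\le2\theta U\,f^\top\Sigma f.$$
Thus $|z_i|^2\le2\theta U=O(d\ell)$.

Finally, $|(I-P)(x_i-\bar x)|^2\le Nd\lambda\le U^{-8}$. Replacing $x_i-x_j$ by $P(x_i-x_j)$ therefore changes its squared $A$-length by at most $8d^{3/2}U^{-4}\le1/N$. A matrix $A$ that separates (1) satisfies (4) and (5) on the original points with right side $0$. So $\Sigma^{1/2}PAP\Sigma^{1/2}$ satisfies them as stated on the $z_i$. □

## Appendix C: Proof of Lemma 5

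*Proof.* Choose $\sigma$ uniformly at random. We show that each property holds with probability $1-o(1)$, using (3) and Markov's inequality.

**(i)** Hoeffding's inequality gives $\mathbb E\max_k|\bar\sigma_k|=O(\sqrt{\ell/s})$. The second moments of $|\operatorname{avg}\sigma_iz_i|$ and $\operatorname{avg}(\sigma_i/s_{k(i)})$ are at most $d/N$ and $1/N$. For symmetric matrices $B_i$ of order at most $d$, the matrix Rademacher bound [21] states that
$$\mathbb E\Big\|\sum\sigma_iB_i\Big\|\le\Big(2\ln(2d)\Big\|\sum B_i^2\Big\|\Big)^{1/2}.$$
It gives $\mathbb E\|\operatorname{avg}\sigma_iz_iz_i^\top\|=O(\sqrt{K\ell/N})$.

**(ii)** The products $\sigma_i\sigma_j$ with $i<j$ are orthonormal. Hence, for each index $l$,
$$\mathbb E|Mz_l|^2\le\sum_k\frac{2K}{N^2s_k}\sum_{j\in I_k}(z_j^\top z_l)^2\le\frac{4K^2}{Ns}.$$
By Bonami's inequality [19], for $q\ge2$ the $L^q$ norm of a quadratic polynomial in random signs is at most $q-1$ times its $L^2$ norm. Minkowski's inequality extends this to Euclidean-valued polynomials. Taking $q=\ln N$ gives $\mathbb E\max_l|Mz_l|=O(K\ell/\sqrt{Ns})$.

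**(iii)** Round each $\operatorname{clip}(h^\top\mu_k)$ down to a multiple $b_k$ of $1/N$. This changes the average by at most $\sqrt K/N$. The vector $(b_k)$ is determined by the position of $h$ relative to $O(N^2)$ hyperplanes, so it takes $N^{O(d)}$ values. For fixed $(b_k)$ and a fixed unit vector $f$, the variable $\operatorname{avg}\sigma_i(f^\top z_i)b_{k(i)}$ is subgaussian with variance proxy $1/N$. A union bound over $(b_k)$ and a $1/2$-net of at most $5^d$ vectors $f$ proves (iii).

**(iv)** A direct union bound over $F$ would cost $dJ$ parameters. We reduce instead to scalar functions, using a skewed stable projection. Stable projections [13] and their skewed versions [18] come from data streaming. The scalar estimate below is the standard one in $\ell_1$ row sampling [8].

*Scalar functions.* Let $\tilde z_i=(z_i,1)$, so that $\operatorname{avg}\tilde z_i\tilde z_i^\top=I$. For an affine real function $f$, put $\|f\|_1=\operatorname{avg}|f(z_i)|$. The identity $f(z_i)=N^{-1}\sum_lf(z_l)\tilde z_l^\top\tilde z_i$ gives
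$$|\operatorname{avg}\sigma_if(z_i)|\le\|f\|_1\max_l|\operatorname{avg}\sigma_i\tilde z_l^\top\tilde z_i|.$$
The maximum has expectation $O(\sqrt{K\ell/N})$. Define
$$\psi(u)=\int_{N^{-3}}^N\frac{\sin(tu)}{t^2}\,dt,\qquad Z=\sup_f\frac{|\operatorname{avg}\sigma_i\psi(f(z_i))|}{1+\|f\|_1}.$$
Then $\psi(0)=0$, $|\psi'|\le4\ln N$ and $|\psi|\le N^3$.

By the contraction principle [17, Theorem 4.12], composing with an $L$-Lipschitz function that vanishes at $0$ multiplies the expected supremum of an absolute Rademacher sum by at most $2L$. Apply this to the $O(\ell)$ balls $\|f\|_1\le2^j$ with $0\le j\le\lceil4\log_2N\rceil$. Functions with $\|f\|_1>N^4$ contribute at most $1/N$. We obtain
$$\mathbb EZ=O\big(\ell^{5/2}\sqrt{K/N}\big)=o(1/\ell).$$
It now suffices to deduce (iv) from $Z=o(1/\ell)$.

*Stable projections.* Put $p=2-1/\ln N\ge3/2$ and $\tau=|\tan(\pi p/2)|\asymp1/\ell$. Let $\xi\in\mathbb R^J$ have independent coordinates with characteristic function $\exp(-|t|^p+\mathrm i\tau\operatorname{sign}(t)|t|^p)$. This is a totally skewed $p$-stable law [20]. For $v\neq0$, set
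$$\lambda(v)=|v|_p,\qquad\theta(v)=\lambda(v)^{-p}\sum_j\operatorname{sign}(v_j)|v_j|^p\in[-1,1],$$
and set both to $0$ at $v=0$. For $t>0$,
$$\mathbb Ee^{\mathrm it\xi^\top v}=\exp\big(-(\lambda t)^p(1-\mathrm i\tau\theta)\big).$$
The formula $|u|=\frac2\pi\int_0^\infty(1-\cos tu)t^{-2}dt$ then gives $\mathbb E|\xi^\top v|\le C\lambda$. Taking imaginary parts gives, for $\lambda\le N$,
$$\mathbb E\psi(\xi^\top v)=\lambda\int_{\lambda N^{-3}}^{\lambda N}e^{-t^p}\frac{\sin(\tau\theta t^p)}{t^2}\,dt=c_p\tau\lambda\theta+O(\tau^3\lambda+1/N), \tag{11}$$
where $c_p=\int_0^\infty e^{-t^p}t^{p-2}dt\ge1/e$. To check the error term, note that extending the integral to $0$ costs at most $2\tau\lambda/N$ and extending it to infinity costs at most $1/N$. Replacing the sine by its argument costs $O(\tau^3\lambda)$.

*Vector functions.* Given $F$, write $v_i=F(z_i)$, $\lambda_i=\lambda(v_i)$ and $\theta_i=\theta(v_i)$. Unless every $v_i$ vanishes, we can scale $F$ so that $\operatorname{avg}\lambda_i=1$. In particular, $\lambda_i\le N$. The affine function $f=\xi^\top F$ has $\mathbb E_\xi\|f\|_1\le C$. By (11) and the definition of $Z$,
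$$c_p\tau\,|\operatorname{avg}\sigma_i\lambda_i\theta_i|\le(1+C)Z+O(\tau^3+1/N).$$
So $\operatorname{avg}\sigma_i\lambda_i\theta_i=o(1)$, uniformly in $F$ and $J$. For $v_i\neq0$,
$$\lambda_i(1-\sigma_i\theta_i)=\frac{2|(\sigma_iv_i)_-|_p^p}{\lambda_i^{p-1}}\le2|(\sigma_iv_i)_-|_p.$$
Averaging gives $\operatorname{avg}|(\sigma_iv_i)_-|_p\ge(\frac12-o(1))\operatorname{avg}|v_i|_p$. Finally, since $J\le N$, every $v\in\mathbb R^J$ satisfies
$$|v|_\infty\ge J^{-1/p}|v|_p\ge J^{1/2-1/p}\operatorname{rms}(v)\ge e^{-1/3}\operatorname{rms}(v).$$
Property (iv) follows because $e^{-1/3}/2>1/3$. □
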